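# Where Is the Frontier? Minimax Tracking and Task Selection for Evolving Agents with a Known Item Response Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing practice tasks for a self-improving agent requires knowing what it can currently do, yet each round reveals one binary outcome and may change the agent. We determine the worst-case cost of this problem, up to logarithmic factors, for $M$ tasks that follow a $K$-dimensional item response model with known item parameters. The skill dynamics are unknown and may be adversarial, subject only to a known budget $D$ on cumulative forgetting. For $2\le K\le M$, the minimax cumulative sup-norm error in tracking all true success probabilities over $T$ rounds is
$$\widetilde\Theta\big(\min\{T,\ (KM(1+D))^{1/3}T^{2/3}\}\big).$$
The same rate is the minimax dynamic regret over known Lipschitz rewards of a task's own success probability. The upper bound does not depend on the size of the item parameters, the curvature of the link, or the speed of improvement. We then consider agents that never forget, have a task of intermediate difficulty until they master the pool, and gain a constant amount from practicing such tasks. Mastery takes $\widetilde\Theta(KM)$ attempts in the worst case. Without the item parameters, it can take $\Omega(M^2)$ attempts even for one skill. The rate-optimal selector takes time exponential in $K$. A polynomial-time variant replaces $K$ by $K^2$ and depends logarithmically on the size of the loadings.

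## 1 Introduction

An agent that learns from its own attempts gains more from some tasks than from others, and the useful tasks change as it improves. Many curricula therefore target the frontier of tasks that the agent sometimes solves (Florensa et al., 2018; Tzannetos et al., 2023). Locating this frontier consumes the same budget as practicing on it, because an improvement on one task may unlock another anywhere in the pool.

Zhang et al. (2026) propose to guide practice with a low-dimensional skill profile, inferred from binary outcomes by multidimensional item response theory (MIRT). Their selector treats the backend, the mechanism by which the agent learns, as a black box. Their regret bound concerns changes in the estimated profile, and it assumes that these changes follow a linear model of limited path variation. It leaves open what a profile can guarantee about the agent's true abilities.

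There is a reason to doubt that a profile helps in the worst case. Take $K=2$, let the task loadings be distinct unit vectors $u_\tau$ in the positive quadrant, and let task $\tau$ become solvable sharply when $u_\tau^\top s$ is very close to one. A jump from $s=0$ to $s=u_\tau$ unlocks only task $\tau$, and finding it takes $\Omega(M)$ attempts. Thus a single improvement can be as hard to locate with two skills as with no model at all. An improving agent can undergo $M$ separate improvements, which suggests a total cost of $M^2$. We ask: *can a low-dimensional profile keep up with an unknown learning process at a cost nearly linear in the pool size?*

We show that it can when the item parameters are known. Expensive searches occur, but each eliminates so many possible futures that they cannot occur often.

We make four contributions. First, we introduce Frontier-Select. Given a forgetting budget $D$, it achieves tracking error $\widetilde O((KM(1+D))^{1/3}T^{2/3})$ against any adaptive backend, and the same dynamic regret for known Lipschitz rewards of the true success probability. The analysis covers any known response class through its covering number and tolerates uniform misspecification. Second, we prove matching lower bounds in $K$, $M$, $D$ and $T$ for $2\le K\le M$. For rewards that depend on the whole vector of success probabilities, we show that the optimal exponent of $T$ becomes $3/4$. Third, we give a polynomial-time selector with $K^2$ in place of $K$, up to logarithms. Fourth, for backends that do not forget and can always be taught on their frontier, we show that mastering the pool takes $\widetilde\Theta(KM)$ attempts in the worst case, against $\Omega(M^2)$ without item parameters.

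**Related work.** Nonstationary $M$-armed bandits have regret of order $(MV)^{1/3}T^{2/3}$, where $V$ is the sup-norm variation of the rewards (Besbes et al., 2014). Here $V$ can be of order $M$ even without forgetting, so that bound is informative only for $T\gg M^2$. Bounds for drifting generalized linear bandits use the dimension, but they grow with the inverse of the smallest link slope, which is exponential in the logit range (Faury et al., 2021; Wei and Luo, 2021; Wang et al., 2026). Without forgetting, our bound is informative for $T\gg KM$, up to logarithms, for every logit range. Appendix A discusses further work and the origins of our techniques.

## 2 Problem Setup

Let $\mathcal T$ be a pool of $M$ tasks and let $T\ge2$. Before round $t$, the backend determines a vector $p_t\in[0,1]^{\mathcal T}$ of true success probabilities. It may use the entire past, including the selector's past randomness. The selector does not see $p_t$. Using its observations and fresh randomness, it outputs an estimate $\widehat p_t$ and chooses a task $\tau_t$. It then observes $y_t\sim\mathrm{Bernoulli}(p_t(\tau_t))$. Every attempt may change the agent, and there are no separate evaluations.

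**Assumption 1 (response model).** The selector knows a class $\mathcal P\subseteq[0,1]^{\mathcal T}$ such that $\inf_{f\in\mathcal P}\|p_t-f\|_\infty\le\zeta$ for all $t$. It need not know $\zeta$.

Our main example is the MIRT class with known loadings $a_\tau\in\mathbb R^K$ and difficulties $d_\tau\in\mathbb R$:
$$\mathcal P=\{f_s:s\in[0,1]^K\},\qquad f_s(\tau)=\operatorname{sigmoid}(a_\tau^\top s-d_\tau).$$

Put $L=\lceil\log(MT)\rceil+4$. Fix a finite $1/T$-cover $\mathcal N\subseteq[0,1]^{\mathcal T}$ of $\mathcal P$ in the sup norm, and a number $\Lambda\ge1+\log_2|\mathcal N|$. For MIRT, Lemma 1 allows $\Lambda=3KL$ whatever the item parameters are.

Improvement is unrestricted. Cumulative forgetting is
$$D_T=\sum_{t=1}^{T-1}\max_\tau\big(p_t(\tau)-p_{t+1}(\tau)\big)_+ .$$

**Assumption 2 (forgetting budget).** The selector knows $D\ge0$ such that $D_T\le D$ almost surely, whichever tasks are chosen.

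With nonnegative loadings, every coordinatewise nondecreasing skill trajectory has $D_T=0$.

Each task has a known $1$-Lipschitz reward function $\psi_\tau:[0,1]\to[0,1]$. Examples are the learnability score $p(1-p)$, closeness to a target success rate, and weighted failure probability.

## 3 Method

Frontier-Select maintains a lower estimate $\ell(\tau)$ of each success probability, which we call its certificate, and outputs $\widehat p_t=\ell$. It searches for improvements by sampling profiles that lie slightly ahead of the certificates.

**Sessions and certificates.** Given $\epsilon\in[1/T,1]$, let $J=\lfloor\log_2(1/\epsilon)\rfloor$. For levels $j=0,\dots,J$, define
$$\Delta_j=2^j\epsilon,\qquad \eta_j=\frac{\Delta_j}{L},\qquad n_j=\Big\lceil\frac{L^3}{\Delta_j^2}\Big\rceil,\qquad \pi_j=\frac{\Delta_j}{\sum_{j'}\Delta_{j'}} .$$
A session draws level $j$ with probability $\pi_j$, draws a task $x$ as described below, and attempts $x$ for $n_j$ consecutive rounds. If the mean outcome is $\bar y$, it sets
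$$\ell(x)\leftarrow\max\big\{\ell(x),\ \eta_j(\lfloor\bar y/\eta_j\rfloor-1)\big\}.\tag{1}$$
An epoch consists of $H=\lceil L^2\Lambda M/\epsilon\rceil$ sessions and starts with $\ell\equiv0$.

**Watch sets.** Long sessions are reserved for tasks that appear nearly optimal. Define rounded certificates and reward bins by
$$b_j(\tau)=\Delta_j\lfloor\ell(\tau)/\Delta_j\rfloor,\qquad \beta_j(\tau)=\lfloor\psi_\tau(b_j(\tau))/\Delta_j\rfloor .$$
For an integer $\beta$, let $W_{j,\beta}=\{\tau:\beta-10\le\beta_j(\tau)\le\beta\}$. The watch set $W_j$ is $W_{j,\beta}$ with $\beta=\max_\tau\beta_j(\tau)$. For pure tracking we take all $\psi_\tau\equiv0$, so that $W_j=\mathcal T$.

**Sampling by excess mass.** At level $j$, the excess of a profile $f$ on task $\tau$ and its excess mass are
$$h_f(\tau)=\min\Big\{1,\ \exp\frac{f(\tau)-b_j(\tau)-3\Delta_j}{\eta_j}\Big\},\qquad \mu(f)=\sum_{\tau\in W_j}h_f(\tau).$$
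Thus $\mu(f)$ is a smoothed count of the watched tasks on which $f$ predicts an undetected improvement. For $r=1,\dots,|W_j|$, let
$$V_r=\{f\in\mathcal N:\ f\ge\ell-\eta_j\text{ on }\mathcal T,\ \ \mu(f)\le r\}.$$
The sampler chooses scale $r$ with probability $1/(2Lr)$. These probabilities sum to at most $1/2$. If $V_r$ is nonempty, it draws $f$ uniformly from $V_r$ and returns $\tau\in W_j$ with probability $h_f(\tau)/r$. In every remaining case, it returns a uniform task of $W_j$.

**Algorithm overview.** Suppose that a task has improved without being noticed. If many plausible profiles predict the improvement, the sampler finds it quickly. If the expected wait is long, then few profiles predict it across a long range of scales, and its discovery halves $V_r$ at each of those scales. The sets $V_r$ can grow again as certificates rise. However, once they are indexed by $r$ plus the number of discoveries so far, they only shrink. Each index can therefore be halved at most $\Lambda$ times, which pays for all the waiting. Appendix B gives the complete procedure.

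## 4 Theoretical Analysis

Throughout, $c$ and $C$ denote positive absolute constants. All proofs are in Appendix C.

**Definition 1.** The tracking error and the dynamic regret are
$$\mathrm{Err}_T=\sum_{t=1}^T\|\widehat p_t-p_t\|_\infty,\qquad R_T=\sum_{t=1}^T\Big[\max_\tau\psi_\tau(p_t(\tau))-\psi_{\tau_t}(p_t(\tau_t))\Big].$$

Both use the true success probabilities along the realized trajectory.

**Theorem 1 (upper bound).** Under Assumption 1, for every $\epsilon\in[1/T,1]$, Frontier-Select satisfies
$$\mathbb E R_T\le C\Big(L(\epsilon+\zeta)T+\frac{L^6\Lambda M(1+\mathbb ED_T)}{\epsilon^2}\Big).$$
When run with all $\psi_\tau\equiv0$, it satisfies the same bound for $\mathbb E\,\mathrm{Err}_T$. For the MIRT class under Assumption 2, the choice $\epsilon=\min\{1,(L^5\Lambda M(1+D)/T)^{1/3}\}$ gives, for either criterion, the bound
$$C\Big(L^3\big(KM(1+D)\big)^{1/3}T^{2/3}+L\zeta T\Big).$$

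The first bound uses the response model only through $\Lambda$. For example, if the item parameters are unknown linear functions of known $d_e$-dimensional task embeddings, Lemma 1 gives the same guarantee with $d_e$ in place of $K$.

**Theorem 2 (lower bound).** Let $2\le K\le M$, $D\ge0$ and $T\ge2$. There are known MIRT item parameters with nonnegative loadings, and a $1$-Lipschitz reward function common to all tasks, with the following property. For every selector and either criterion in Definition 1, some deterministic skill trajectory with $\zeta=0$ and $D_T\le D$ makes the expected criterion at least
$$c\min\big\{T,\ (KM(1+D))^{1/3}T^{2/3}\big\}.$$
For $D<1$, the trajectory is coordinatewise nondecreasing.

Each task in the construction loads on at most one skill. Together, the theorems show that arbitrary combinations of skills cost only logarithmic factors more than this special case. Taking $K=M$ gives a lower bound of order $\min\{T,(M^2(1+D))^{1/3}T^{2/3}\}$ for the unrestricted class $[0,1]^{\mathcal T}$. A profile therefore replaces one factor of $M$ by $K$.

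The cover used by Frontier-Select has $(MT)^{O(K)}$ elements. It can be avoided by sampling from a random polytope.

**Theorem 3 (polynomial time).** Consider the MIRT class with $\|a_\tau\|_1\le A$ for all $\tau$, where $A\ge1$, under Assumptions 1 and 2. For either criterion, a selector achieves expected value at most
$$C\Big(L^{10/3}\big(K^2M(1+D)\log(AT)\big)^{1/3}T^{2/3}+L\zeta T\Big).$$
It uses $\mathrm{poly}(K,M,T,\log A)$ arithmetic operations, random draws, and evaluations of $\exp$, $\log$ and the reward functions.

We next turn to what the agent eventually learns. This requires an assumption that practice helps.

**Definition 2.** Let $\gamma\in(0,1/4]$ and $\alpha\in(0,1]$. The pool is *mastered* when $p_t(\tau)>1-\gamma$ for every $\tau$. A backend is *$(\alpha,\gamma)$-teachable* if it never forgets and the following hold after every history.

1. Unless the pool is mastered, some task has $p_t(\tau)\in[\gamma,1-\gamma]$.
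2. Attempting a task with $p_t(\tau)\in[\gamma/2,1-\gamma/2]$ raises $\sum_{\tau'}p_t(\tau')$ by at least $\alpha$ in conditional expectation.

The definition allows unknown prerequisites and transfer that depends on the history. An oracle that sees $p_t$ masters the pool within $M/\alpha$ expected attempts.

**Theorem 4 (cost of mastery).** Suppose that the MIRT model holds exactly.

(a) Given the item parameters, $\alpha$ and $\gamma$, one selector masters the pool for every $(\alpha,\gamma)$-teachable backend within an expected number of attempts at most
$$C\Big(\frac M\alpha+\frac{KM}{\gamma^3}\log^9\frac{KM}{\gamma}\Big).$$

(b) For $1\le K\le M$, there are known item parameters for which every selector needs at least $KM/8$ expected attempts on some $(1/4,1/4)$-teachable backend.

(c) Every selector that receives only task labels and outcomes needs at least $M^2/4$ expected attempts on some $(1/4,1/4)$-teachable instance with $K=1$.

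In (b) and (c), an oracle needs at most $M$ attempts.

Part (c) covers uniform sampling, bandits over individual tasks, and selectors that fit item parameters from the agent's outcomes alone.

Finally, a task's reward may depend on performance elsewhere in the pool, as in the gap weighting of Zhang et al. (2026). Let $\Psi_t(\tau,\cdot):[0,1]^{\mathcal T}\to[0,1]$ be revealed before round $t$ and be $1$-Lipschitz in the sup norm. Define $R_T^\Psi=\sum_t[\max_\tau\Psi_t(\tau,p_t)-\Psi_t(\tau_t,p_t)]$.

**Theorem 5 (pool-wide rewards).** For an exact MIRT model with known item parameters, under Assumption 2, a selector achieves
$$\mathbb ER_T^\Psi\le CL^3(KM(1+D))^{1/4}T^{3/4}.$$
For $2\le K\le M/2$, there are item parameters and time-invariant rewards for which every selector has worst-case expected regret at least $c\min\{T,(KM(1+D))^{1/4}T^{3/4}\}$.

## 5 Conclusion

A known $K$-dimensional response model reduces the worst-case cost of following an improving agent from quadratic in the pool size to $\widetilde\Theta(KM)$ at constant accuracy. No model of the learning dynamics is needed, and forgetting multiplies the cost by $1+D$.

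The logarithmic factors are large, and we make no empirical claim. The regret lower bound uses a sawtooth reward, so a particular reward such as $p(1-p)$ may admit a better rate. We leave open adaptation to an unknown $D$ and whether the optimal dependence on $K$ is attainable in polynomial time.

# Appendix

## A Related Work

**Curricula and success tracking.** Past progress gives no ranking among tasks on which the agent has not yet progressed. Willems et al. (2020) address this with supplied relationships between tasks, and Pappalardo et al. (2026) with relationships proposed by a language model. *More Tasks, Less Signal* (2026) studies success tracking across tasks empirically. Rajaraman et al. (2026) prove benefits of adaptive problem selection for training procedures that they design. Our setting of a fixed pool, binary outcomes, an MIRT profile and a black-box backend comes from Zhang et al. (2026).

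**Nonstationary bandits and tracking.** For linear rewards with path length $P_T$, restarting and sliding windows give regret $\widetilde O(T^{3/4}P_T^{1/4})$ (Cheung et al., 2019; Zhao et al., 2020, in their corrected analyses). Hu et al. (2026) obtain the optimal dependence $T^{2/3}P_T^{1/3}$ with changing action sets and an oblivious parameter path. These results and their generalized linear counterparts avoid polynomial dependence on $M$, so they can be preferable when the logit range is small. Hanneke et al. (2015) track drifting concepts in average error under a distribution, whereas a frontier may consist of one task. Our protocol of one probe per change resembles the evolving-data model of Anagnostopoulos et al. (2011), where the changes are random.

**Techniques.** Halving a version space is classical (Littlestone, 1988). Random checks at several accuracies, with effort determined by the reward gap, follow Auer et al. (2019) and Chen et al. (2019). The random constraints in Theorem 3 use ideas of Haussler and Welzl (1987) and Clarkson and Shor (1989). The phases in the lower bounds follow Besbes et al. (2014). To our knowledge, sampling by excess mass and the amortization in Lemmas 3 and 4 are new.

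## B Algorithms

**Algorithm 1: Frontier-Select.** The inputs are $\mathcal N$, $\Lambda$, $\{\psi_\tau\}$, $T$ and $\epsilon$. For sessions $i=1,2,\dots$, until $T$ rounds have elapsed:

1. If $H$ divides $i-1$, set $\ell\equiv0$.
2. Draw $j\sim\pi$, and compute $b_j$ and $W_j$.
3. Draw $x\in W_j$ with the excess-mass sampler of Section 3.
4. For $n_j$ rounds, output $\widehat p_t=\ell$ and attempt $x$.
5. If the session is complete, update $\ell(x)$ by (1).

## C Proofs for Theoretical Analysis

### C.1 Conventions

Let $I$ be the number of sessions begun and $N_{\rm ep}\le1+I/H$ the number of epochs. Session $i$ starts at round $t_i$ and has level $j_i$. Unless stated otherwise, $\ell$, $b_j$, $W_j$ and $h_f$ take their values at the start of the session under discussion.

Put $\bar n=\sum_j\pi_jn_j$. Since $1/2<\sum_j\Delta_j<2$,
$$J+1\le2L,\qquad \frac{\Delta_j}2\le\pi_j\le2\Delta_j,\qquad \frac{L^3}{2\epsilon}\le\bar n\le\frac{8L^3}{\epsilon}.\tag{2}$$
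Both criteria are at most $T$, so Theorem 1 is trivial if $n_0>T$. Assume $n_0\le T$. Each level is drawn independently of the past. Hence, for nonnegative $Y_i$ determined before the draws of session $i$,
$$\mathbb E\sum_{i\le I}n_{j_i}Y_i=\bar n\,\mathbb E\sum_{i\le I}Y_i .\tag{3}$$
Since $\sum_{i\le I}n_{j_i}\le2T$, this gives $\bar n\,\mathbb EI\le2T$.

Each success probability remains in $[0,1]$, so
$$\sum_{t<T}|p_{t+1}(\tau)-p_t(\tau)|\le1+2D_T\qquad\text{for every }\tau.\tag{4}$$

For a complete level-$j$ session on $x$, let $\bar p$ be the mean of $p_t(x)$ over its rounds. Call the session *accurate* if $|\bar y-\bar p|\le\eta_j$. By the Azuma–Hoeffding inequality, it is inaccurate with conditional probability at most $2e^{-2L}\le T^{-2}$. Thus all complete sessions are accurate with probability at least $1-1/T$. In an accurate session, the value proposed in (1) satisfies
$$\bar p-3\eta_j<\eta_j(\lfloor\bar y/\eta_j\rfloor-1)\le\bar p.\tag{5}$$

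Let $\xi_t$ be $\zeta+1/T$ plus the forgetting accumulated between the first round of the current epoch and round $t$. We use two properties of a session, both determined before its draws.

- Session $i$ is *$j$-sound* if $\xi_{t_i}\le\eta_j$ and all earlier sessions of its epoch were accurate.
- It is *$j$-stale* if it is $j$-sound and $p_{t_i}(\tau)\ge\ell(\tau)+4\Delta_j$ for some $\tau\in W_j$.

Let $S_j$ count the $j$-stale sessions. A *$j$-advance* is an update (1), from a session of any level, that changes $b_j$. Let $Q_j$ be $MN_{\rm ep}$ plus the number of $j$-advances.

### C.2 Lemmas for Theorem 1

**Lemma 1.** For the MIRT class, even with $s$ ranging over $\mathbb R^K$, the vectors $\lfloor Tf_s\rfloor/T$ form a $1/T$-cover of size at most $(MT)^{K+1}$. In particular, $\Lambda=3KL$ is admissible.

*Proof.* The rounded vector is determined by which of the $M(T-1)$ inequalities $a_\tau^\top s-d_\tau\ge\operatorname{logit}(i/T)$, $1\le i<T$, hold. These are homogeneous linear inequalities in $(s,1)$, so their patterns form a class of VC dimension at most $K+1$. The Sauer–Shelah lemma bounds the number of patterns by $(M(T-1)+1)^{K+1}$. ∎

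**Lemma 2.** $\mathbb EQ_j\le M(1+2\mathbb ED_T)/\Delta_j+7LM\,\mathbb EN_{\rm ep}$.

*Proof.* Suppose that all complete sessions are accurate. Fix a task and an epoch, and let $p_-$ and $p_+$ be its smallest and largest success probabilities in that epoch. By (5), all proposed certificates are at most $p_+$.

A level-$j'$ proposal below $p_-$ is a multiple of $\eta_{j'}$ in $(p_--3\eta_{j'},p_-)$, so it has at most three possible values. At most $3(J+1)\le6L$ strict increases therefore end below $p_-$. Certificates in $[p_-,p_+]$ give at most $(p_+-p_-)/\Delta_j+2$ values of $b_j$. Summing with (4),
$$Q_j\le M(1+2D_T)/\Delta_j+(6L+3)MN_{\rm ep}.$$
On the complementary event there are at most $T$ advances, which adds at most one in expectation. ∎

For the next two lemmas, fix $j$ and drop it from $\Delta_j,\eta_j,b_j,W_j$ and $W_{j,\beta}$. We use the elementary implication
$$f(\tau)\ge f'(\tau)-a\eta,\quad a\ge0\quad\Longrightarrow\quad h_f(\tau)\ge e^{-a}h_{f'}(\tau).\tag{6}$$

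Consider a $j$-stale session $i$. Choose $f^\star\in\mathcal N$ with $\|f^\star-p_{t_i}\|_\infty\le\zeta+1/T$. Write $h_\star=h_{f^\star}$ and $\mu_\star=\mu(f^\star)$. Soundness and (5) give $f^\star\ge\ell-\xi_{t_i}\ge\ell-\eta$. Staleness gives a watched task with $f^\star\ge b+3\Delta$, so $\mu_\star\ge1$.

Let $X=\{x\in W:f^\star(x)\ge b(x)+2\Delta\}$. On $W\setminus X$ we have $h_\star\le e^{-L}\le1/(2M)$. Therefore
$$\sum_{x\in X}h_\star(x)\ge\mu_\star/2.\tag{7}$$

Let $\bar h_r(x)$ be the mean of $h_f(x)$ over $V_r$, with value zero if $V_r$ is empty. Put $\kappa=e^{-5}/2$. For $x\in X$, define the *credit*
$$\chi(x)=1+\#\{r\le|W|:V_r\ne\emptyset,\ \bar h_r(x)\le\kappa h_\star(x)\}.$$
A $j$-stale session *earns* $\chi(x)$ if it draws level $j$ and task $x\in X$. All other sessions earn nothing.

**Lemma 3.** Conditional on the past and on drawing level $j$, a $j$-stale session earns expected credit at least $\kappa/(72L)$.

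*Proof.* The probability of returning $x\in W$ satisfies
$$q(x)\ge\frac1{2|W|}+\frac1{2L}\sum_{r=1}^{|W|}\frac{\bar h_r(x)}{r^2}.$$
Fix $x\in X$. Put $r_0=\lceil\mu_\star\rceil$ and $w=\max\{\chi(x),r_0\}$.

Suppose that $3w\le|W|$. For each of the $2w$ integers $r\in[r_0,r_0+2w)$, we have $r<3w$ and $f^\star\in V_r$. Fewer than $w$ of these scales are counted in $\chi(x)$. At least $w$ of them therefore have $\bar h_r(x)>\kappa h_\star(x)$, and
$$q(x)\ge\frac{\kappa h_\star(x)}{18Lw}.$$
If $3w>|W|$, the same inequality follows from $q(x)\ge1/(6w)$.

Since $w\le2\mu_\star\chi(x)$, we obtain $q(x)\chi(x)\ge\kappa h_\star(x)/(36L\mu_\star)$. Sum over $X$ and apply (7). ∎

**Lemma 4.** On every sample path, the total credit earned is at most $13\Lambda Q_j$.

*Proof.* Call an earning session *regular* if it is complete and accurate and $\xi_t\le\eta$ at its last round. After an irregular earning session, no later session of the epoch is $j$-sound. Irregular sessions therefore earn at most $(M+1)N_{\rm ep}$ in total.

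*Effect of a regular session.* If its task is $x$, then $\bar p\ge f^\star(x)-\eta$. By (5) and $L\ge4$, the new certificate satisfies
$$\ell^{\rm new}(x)>f^\star(x)-4\eta\ge b(x)+\Delta.$$
The session thus causes a $j$-advance, to which we charge the term $1$ in $\chi(x)$. Moreover, (6) gives
$$f(x)\ge\ell^{\rm new}(x)-\eta\quad\Longrightarrow\quad h_f(x)\ge2\kappa h_\star(x),\tag{8}$$
where $h$ is evaluated before the update. By Markov's inequality, at each scale $r$ counted in $\chi(x)$, at most half of $V_r$ satisfies the new certificate constraint.

*Sets that only shrink.* Fix an epoch and an integer $\beta$. Let $u_\beta$ count the $j$-advances so far in the epoch whose task belonged to $W_\beta$ just before the advance. For positive integers $m$, define
$$Z_{\beta,m}=\Big\{f\in\mathcal N:\ f\ge\ell-\eta,\ \ u_\beta+\sum_{\tau\in W_\beta}h_f(\tau)\le m\Big\}.$$
The sum changes only at a $j$-advance, and only through the advancing task. If that task belonged to $W_\beta$, the sum falls by at most one and $u_\beta$ rises by one. Otherwise the sum cannot fall. Certificates also never fall within an epoch. Hence each $Z_{\beta,m}$ only shrinks.

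When $W=W_\beta$, we have $V_r=Z_{\beta,u_\beta+r}$. Each scale counted by a regular session thus at least halves a nonempty $Z_{\beta,m}$. This happens at most $1+\log_2|\mathcal N|\le\Lambda$ times for each $(\beta,m)$.

*Number of sets used.* Consider the pairs $(\tau,b(\tau))$ that occur during the epoch. Let $O_\beta$ count those that place $\tau$ in $W_\beta$. At all times $u_\beta+|W_\beta|\le O_\beta$, so only indices $m\le O_\beta$ are used. Each pair belongs to eleven windows, and the number of pairs is $M$ plus the number of $j$-advances in the epoch. The sum of $O_\beta$ over all windows and epochs is therefore $11Q_j$.

The halvings contribute at most $11\Lambda Q_j$. The unit terms and the irregular sessions together contribute at most $2Q_j$. ∎

Lemmas 3 and 4 imply $\pi_j\kappa\,\mathbb ES_j/(72L)\le13\Lambda\,\mathbb EQ_j$. By (2),
$$\Delta_j\,\mathbb ES_j\le CL\Lambda\,\mathbb EQ_j.\tag{9}$$

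### C.3 Proof of Theorem 1

At the start of session $i$, put $v=\max_\tau\psi_\tau(\ell(\tau))$ and $g(\tau)=v-\psi_\tau(\ell(\tau))$. Since $\psi_\tau(\ell(\tau))-\Delta_j\beta_j(\tau)\in(-\Delta_j,2\Delta_j)$, the gap $g(\tau)$ differs from $\Delta_j(\max_{\tau'}\beta_j(\tau')-\beta_j(\tau))$ by less than $3\Delta_j$. Consequently,
$$g(\tau)\le8\Delta_j\ \Longrightarrow\ \tau\in W_j\ \Longrightarrow\ g(\tau)\le13\Delta_j.\tag{10}$$

**Reduction to one error per session.** Define
$$e_i=\max\big\{|p_{t_i}(\tau)-\ell(\tau)|:\ g(\tau)\le|p_{t_i}(\tau)-\ell(\tau)|\big\}.$$
The set is nonempty because some task has gap zero. Every task satisfies $|p_{t_i}(\tau)-\ell(\tau)|\le g(\tau)+e_i$, so
$$v-2g(\tau)-e_i\le\psi_\tau(p_{t_i}(\tau))\le v+e_i .$$
By (10), the regret in a round $t$ of the session is at most $2e_i+26\Delta_{j_i}+2\|p_t-p_{t_i}\|_\infty$. Sessions last at most $n_0$ rounds, so (4) gives
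$$R_T\le\sum_{i\le I}n_{j_i}(2e_i+26\Delta_{j_i})+2n_0M(1+2D_T).\tag{11}$$
When all $\psi_\tau\equiv0$, we have $e_i=\|p_{t_i}-\ell\|_\infty$, and the right side of (11) also bounds $\mathrm{Err}_T$.

**Large errors imply staleness.** If all earlier sessions of the epoch were accurate, then
$$e_i\le4\epsilon+8L\xi_{t_i}+8\sum_j\Delta_j\mathbf 1\{i\text{ is }j\text{-stale}\}.\tag{12}$$
Indeed, suppose that $e_i>4\epsilon+8L\xi_{t_i}$, and let $\tau$ attain $e_i$. Since $\ell\le p_{t_i}+\xi_{t_i}$, we have $p_{t_i}(\tau)-\ell(\tau)=e_i$. Choose $j\in\{0,\dots,J\}$ with $4\Delta_j\le e_i<8\Delta_j$. Then $\eta_j>\xi_{t_i}$, and (10) places $\tau$ in $W_j$. The session is $j$-stale.

**Summation.** Write $\bar D=\mathbb ED_T$. By (2) and (3),
$$\mathbb E\sum_in_{j_i}\Delta_{j_i}=\mathbb EI\sum_j\pi_jn_j\Delta_j\le32L\epsilon T.$$
Each forgetting increment enters $\xi_{t_i}$ for at most $H$ sessions, so $\sum_i\xi_{t_i}\le I(\zeta+1/T)+HD_T$. Sessions preceded by an inaccurate session contribute at most $2T\cdot T^{-1}=2$ to $\mathbb E\sum_in_{j_i}e_i$. Thus (3) and (12) give
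$$\mathbb E\sum_in_{j_i}e_i\le2+8\epsilon T+16L(\zeta T+1)+8L\bar nH\bar D+8\bar n\sum_j\Delta_j\mathbb ES_j .$$
Lemma 2 gives
$$\sum_j\mathbb EQ_j\le\frac{2M(1+2\bar D)}\epsilon+14L^2M\Big(1+\frac{2T}{\bar nH}\Big).$$
With (2) and (9), it follows that
$$\bar n\sum_j\Delta_j\mathbb ES_j\le C\Big(\frac{L^4\Lambda M(1+\bar D)}{\epsilon^2}+\frac{L^6\Lambda M}{\epsilon}+\frac{L^3\Lambda MT}{H}\Big).$$
The choice of $H$ gives $L^3\Lambda MT/H\le L\epsilon T$ and $L\bar nH\le CL^6\Lambda M/\epsilon^2$. Substitution into (11) proves the first bound.

For the second, substitute the stated $\epsilon$ and $\Lambda=3KL$. If $\epsilon=1$, use the trivial bound $T$. ∎

### C.4 Proof of Theorem 2

**Instance.** Let $G=\lfloor M/K\rfloor$ and $z_k=2Gs_k$. For $k\in\{1,\dots,K\}$ and $0\le i<G$, task $(k,i)$ has logit $z_k-2i$. Any remaining tasks have constant success probability $1/2$. Put
$$U=\Big\lceil\Big(\frac{24T}{KM(1+D)}\Big)^{1/3}\Big\rceil,\qquad\delta=\frac1{8U},\qquad\theta_u=\frac12+u\delta\quad(0\le u\le2U).$$
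Let $\psi(p)$ be the distance from $p$ to $[0,1/2]\cup\{\theta_0,\theta_2,\dots,\theta_{2U}\}\cup[3/4,1]$.

Skill $k$ is at position $(i,u)$ when $z_k=2i+\operatorname{logit}\theta_u$. Task $(k,i)$ then has reward $\delta$ for odd $u$ and zero for even $u$. All other tasks of that skill have reward zero, since $0\le\operatorname{logit}\theta_u\le\log3<2$.

**Random trajectory.** Perform one sweep for each $i$ and each even $u<2U$, in lexicographic order. All skills start the sweep at $(i,u)$. The sweep has $\lfloor K/2\rfloor$ phases. In each phase, a uniformly random skill among those still at $(i,u)$ moves to $(i,u+1)$, stays there for $n$ rounds, and moves to $(i,u+2)$. At the end of the sweep, the remaining skills also move to $(i,u+2)$.

Run this nondecreasing schedule $\lfloor D\rfloor+1$ times, resetting the skills between runs. Each reset adds at most one to $D_T$. The number of phases is
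$$P=(\lfloor D\rfloor+1)GU\lfloor K/2\rfloor\ge UM(1+D)/12.$$
Set $n=\lceil T/P\rceil$ and truncate at round $T$. A phase has $N\ge K/2+1$ candidate skills, and $n\le1+KU^2/2\le NU^2$.

**The moved skill cannot be identified.** Condition on all earlier phases. Let $\mathbb P_k$ be the law of the current phase when skill $k$ moves, and let $\mathbb P_0$ be its law when no skill moves. A move affects only the tasks of skill $k$ and changes their logits by at most $6\delta$. Bernoulli laws whose logits differ by $a$ have relative entropy at most $a^2/8$.

Suppose that the selector makes at most $NU^2$ attempts on tasks with nonzero loading, as is automatic here. The chain rule gives
$$\frac1N\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{U^2(6\delta)^2}{8}=\frac9{128}.$$
By Pinsker's and Jensen's inequalities, the mean total variation distance is at most $3/16$. Any guess made during the phase therefore satisfies
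$$\Pr(\text{the guess equals the moved skill})\le\frac1N+\frac3{16}\le\frac34.\tag{13}$$

Only the moved skill has a task with positive reward, so the expected regret per round is at least $\delta/4$. The candidate probability vectors are $\delta$-separated in the sup norm. An estimate with error below $\delta/2$ identifies the moved skill, so the expected tracking error per round is at least $\delta/8$.

Finally, $\delta\ge c\min\{1,(KM(1+D)/T)^{1/3}\}$. Averaging over the random trajectory gives a deterministic one with the claimed bound. ∎

### C.5 Proof of Theorem 3

Section C.3 uses only two properties of the sampler: it returns a task in $W_j$, and it satisfies (9). Put $v_0=(AT)^{-K}$ and $\Lambda'=1+K\log(AT)$. We construct a sampler satisfying (9) with $\Lambda$ replaced by $\Gamma=L\Lambda\Lambda'$. Using $\Gamma$ in the choices of $H$ and $\epsilon$ then gives the stated bound.

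**Sampler.** Fix a level. Choose $r\le|W|$ with probability $1/(2Lr)$, and with the remaining probability return a uniform task of $W$. Given $r$, draw independent uniform variables $\omega_\tau\in[0,1]$ and form
$$P_r=\{s\in[0,1]^K:\ f_s\ge\ell-\eta,\ \ h_{f_s}(\tau)\le r\omega_\tau\text{ for all }\tau\in W\}.$$
Each constraint is linear in $s$, vacuous, or infeasible, so $P_r$ is a polytope. The constraint involving $\omega_\tau$ is vacuous when $\omega_\tau\ge1/r$. If $\operatorname{vol}P_r\ge v_0$, draw $s$ uniformly from $P_r$ and return $\tau$ with probability $h_{f_s}(\tau)/\mu(f_s)$. Otherwise, any task of $W$ may be returned.

**Expected credit.** In a $j$-stale session, now take $f^\star=f_{s^\star}$ within $\zeta$ of $p_{t_i}$. Relations (7) and (8) and the bound $\mu_\star\ge1$ hold as before. Let $B\subseteq[0,1]^K$ be a cube of side $1/(AT)$ containing $s^\star$. Each $s\in B$ has $\|f_s-f^\star\|_\infty\le1/T\le\eta$. Hence $f_s\ge\ell-\xi_{t_i}\ge\ell-\eta$ and $h_{f_s}\le e\,h_\star$.

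For $r\ge r_0:=\lceil12\mu_\star\rceil$, a union bound gives $\Pr(B\not\subseteq P_r)\le e\mu_\star/r<1/4$.

Suppose that some $s\in P_r$ has $\mu(f_s)>6\Lambda r$. By (6), its rounded-down vector $f\in\mathcal N$ from Lemma 1 has $\mu(f)>2\Lambda r$. It also satisfies $h_f(\tau)\le r\omega_\tau$ on $W$. For a fixed such $f$, this has probability $\prod_{\tau\in W}(1-h_f(\tau)/r)\le e^{-2\Lambda}$. The union over $\mathcal N$ has probability less than $1/4$.

Thus, for $r\ge r_0$, with probability at least $1/2$ we have both $\operatorname{vol}P_r\ge v_0$ and $\mu(f_s)\le6\Lambda r$ throughout $P_r$.

For $x\in X$, let $\rho_r(x)$ be the probability over $\omega$ that $\operatorname{vol}P_r\ge v_0$ and the mean of $h_{f_s}(x)$ over $P_r$ is at most $\kappa h_\star(x)$. Redefine
$$\chi(x)=1+\sum_{r\le|W|}\rho_r(x),\qquad w=\max\{\lceil\chi(x)\rceil,r_0\}\le13\mu_\star\chi(x).$$
If $5w\le|W|$, then
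$$q(x)\ge\sum_{r=r_0}^{r_0+4w-1}\frac{(1/2-\rho_r(x))_+}{2Lr}\cdot\frac{\kappa h_\star(x)}{6\Lambda r}\ge\frac{\kappa h_\star(x)\,(2w-\chi(x))}{300L\Lambda w^2}\ge\frac{\kappa h_\star(x)}{300L\Lambda w}.$$
Otherwise the last bound follows from $q(x)\ge1/(10w)$. By (7), the expected credit is at least $c/(L\Lambda)$.

**Total credit.** Irregular sessions and unit terms again contribute at most $2Q_j$. Within an epoch, define $P_{\beta,r}$ using $W_\beta$ in place of $W$, and put
$$\Phi_{\beta,r}=\mathbb E_\omega\log\big(1+\operatorname{vol}(P_{\beta,r})/v_0\big)\in[0,\Lambda'].$$
Split each update into two steps: first raise $\ell(x)$ with $b$ and the windows frozen, and then refresh $b(x)$ and the windows.

The first step never increases $\Phi_{\beta,r}$. In a regular session with $W=W_\beta$, (8) shows that it at least halves the volume on the event defining $\rho_r(x)$. Since $(1+z)/(1+z/2)\ge4/3$ for $z\ge1$, it lowers $\Phi_{\beta,r}$ by at least $\rho_r(x)\log(4/3)$.

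The second step can enlarge $P_{\beta,r}$ only at a $j$-advance of a task in $W_\beta$, and only when $\omega_x<1/r$. It therefore raises $\Phi_{\beta,r}$ at most $O_\beta$ times, by at most $\Lambda'/r$ each time.

The total decrease of $\Phi_{\beta,r}$ is thus at most $\Lambda'(1+O_\beta/r)$. Only scales $r\le\min\{O_\beta,M\}$ earn credit, and their decreases sum to at most $(1+L)\Lambda'O_\beta$. The total credit is at most $CL\Lambda'Q_j$. This proves (9) with $\Gamma$ in place of $\Lambda$.

**Running time.** A convex subset of the unit cube has surface area at most $2K$, and its volume is at most its inradius times its surface area. If $\operatorname{vol}P_r\ge v_0$, then $P_r$ contains a ball of radius $v_0/(2K)$. The ellipsoid method finds an inscribed ball of half that radius in polynomial time. If it finds none within its time bound, we return a uniform task of $W$.

Given a membership oracle and inscribed and enclosing balls, a convex body can be sampled within total variation $\nu$ of uniform in time polynomial in the dimension, $1/\nu$, and the logarithm of the ratio of the radii (Dyer et al., 1991; Lovász and Vempala, 2006). Take $\nu=T^{-2}$. The exact and approximate procedures can then be coupled to agree with probability at least $1-1/T$, which changes either expected criterion by at most one. ∎

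### C.6 Proof of Theorem 4

**(a)** Use the reward
$$\psi(p)=\min\{\gamma/2,\ (p-\gamma/2)_+,\ (1-\gamma/2-p)_+\}.$$
The sum of the success probabilities is nondecreasing and at most $M$. By the second teachability condition, the expected number of attempts with positive reward is at most $M/\alpha$. If the pool is not mastered at round $T$, the best reward equals $\gamma/2$ in every round up to $T$. Hence
$$\frac{\gamma T}2\Pr(\text{not mastered at }T)\le\frac{\gamma M}{2\alpha}+\mathbb ER_T .$$
Theorem 1 with $D=\zeta=0$ gives $\mathbb ER_T\le\gamma T/8$ whenever $T\ge CKM\gamma^{-3}\log^9(KM/\gamma)$. If also $T\ge4M/\alpha$, the probability is at most $1/2$. This holds conditionally on any past, so repeating fresh runs of length $T$ gives expected mastery time at most $2T$.

**(b)** Let $G=\lfloor M/K\rfloor$, $z_k=2Gs_k$ and $\lambda=2+3\log M$. Task $(k,i)$, for $0\le i<G$, has logit $\lambda(z_k-2i-1)$. Any remaining tasks have constant logit $\lambda$.

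Stage $i$ begins with all $z_k=2i$. A uniformly random skill among those still at $2i$ moves to $2i+1$. Its task $(k,i)$ now has success probability $1/2$, and every other task has probability outside $[1/8,7/8]$. When $(k,i)$ is attempted, $z_k$ moves to $2i+2$ and the next skill is drawn immediately. Other attempts change nothing. This backend is $(1/4,1/4)$-teachable, and an oracle needs $KG\le M$ attempts.

Suppose that $N$ skills remain in a stage. Until the selector attempts a task of the chosen skill, its observations have the law they would have if no skill had moved. The probability of finding that skill within $m$ attempts is therefore at most $m/N$. The expected search time is at least $(N+1)/2$. Summing gives $GK(K+3)/4\ge KM/8$.

**(c)** Use the same construction with $K=1$, and assign the task labels by a uniformly random permutation unknown to the selector. First replace the outcomes of all tasks other than the current frontier task by their more likely values. When $N$ tasks remain, the frontier task is then conditionally uniform among them. Its search time, truncated at $N$, has expectation at least $(N+1)/2$. The mastery time truncated at $M^2$ thus has expectation at least $M(M+3)/4$.

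The true and modified processes can be coupled to agree for $M^2$ rounds, except with probability $M^2e^{-\lambda}$. The true expected mastery time is therefore at least
$$M(M+3)/4-M^4e^{-\lambda}\ge M^2/4 .$$
Some fixed permutation attains this bound. ∎

### C.7 Proof of Theorem 5

**Upper bound.** Put $Y=KM(1+D)$. We may assume $Y\le T$ and $T\ge3$. Let $B=\lceil(T/Y)^{1/4}\rceil$. Run the tracking version of Frontier-Select on the $T'=\lceil T/B\rceil$ rounds $1,B+1,2B+1,\dots$. The subsampled process is an admissible backend with forgetting at most $D$.

In every other round, maximize $\Psi_t(\tau,\widehat p)$, where $\widehat p$ is the last estimate output by the tracker. The regret in that round is at most $2\|\widehat p-p_t\|_\infty$. By (4) and Theorem 1,
$$\mathbb ER_T^\Psi\le T'+2B\,\mathbb E\,\mathrm{Err}_{T'}+2BM(1+2D)\le CL^3Y^{1/4}T^{3/4}.$$

**Lower bound.** Use the construction of Section C.4 on $M'=M-K$ tasks, now with
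$$U=\Big\lceil\Big(\frac{24T}{KM'(1+D)}\Big)^{1/4}\Big\rceil .$$
The phase length satisfies $n\le1+KU^3/2\le NU^3$. Give these tasks reward zero. Add $K$ tasks $o_1,\dots,o_K$ with zero loadings and rewards
$$\Psi(o_k,p)=\tfrac12+\max_i\psi(p(k,i)).$$
If skill $k$ has moved, then $o_k$ is the unique best task, by a margin of at least $\delta$.

Within a phase, modify the selector so that, when it is about to exceed $NU^2$ attempts on the first $M'$ tasks, it plays $o_1$ for the rest of the phase. By (13), the modified selector misses the best task in at least a quarter of the rounds in expectation.

If the two selectors never diverge, the original loses at least $\delta$ for each such miss. If they diverge, the original has already lost at least $NU^2/2\ge\delta n$. In either case, its regret is at least $\delta$ times the modified selector's number of misses. Summing over phases and using $M'\ge M/2$,
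$$\mathbb ER_T^\Psi\ge\delta T/4\ge c\min\{T,\ Y^{1/4}T^{3/4}\}.\qquad∎$$
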